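# Exact Conditions for Coalition-Proof VCG Auctions in Two-Stage Stochastic Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** System operators buy control reserves before later prices and demands are known. We study when the Vickrey-Clarke-Groves (VCG) mechanism in such a market has core outcomes and resists shill bidding and collusion among losers, whatever the scenario distribution. Competitors' bids are assumed convex and additive over products; deviating bids are unrestricted. For discrete bids and any monotone reserve requirement, we prove that these properties hold for every distribution of daily prices if and only if the requirement is laminar. They hold for every distribution of convex daily supply curves if and only if, in addition, it splits into blocks with at most two classes of interchangeable products. For continuous bids, one pairwise test on vectors is necessary and sufficient in two models: linear requirements with arbitrary right-hand sides and random prices, and linear recourse with random demand.

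**Keywords:** Electricity markets, game theory, stochastic optimization, control reserves.

## 1. Introduction

A transmission system operator (TSO) procures reserves in stages. In the Swiss design described by Abbaspourtorbati and Zima (2016), weekly bids are weighed against the expected cost of buying in later daily auctions. The VCG mechanism makes truthful weekly bidding a dominant strategy. It may, however, reward losers who collude, or a producer who bids under several identities.

Sessa, Walton and Kamgarpour (2016, Theorem 4) exclude both manipulations when the TSO buys a fixed amount of one product, from bids with increasing marginal costs on a common grid. They ask under which conditions this theorem extends to the stochastic market. Karaca et al. (2019, Theorem 5) extend it to several products under polymatroid-type requirements, but without a second stage. Karaca and Kamgarpour (2018) bound the gain from manipulation in other markets. The two-stage mechanism of Singhal et al. (2026) addresses individual truthfulness.

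The positive results belong to the theory of substitutes (Ausubel and Milgrom, 2002; Yokoo et al., 2004; Lehmann et al., 2006; Milgrom and Strulovici, 2009). The obstacle in a stochastic market is that averaging does not preserve the substitutes property. Shioura (2012) gives a sufficient condition for sums of matroid rank functions. Balkanski and Paes Leme (2018) give a criterion for sums of set functions, to be checked at every bundle. These results do not identify the market designs that are safe under every forecast.

In this paper we identify those designs in the following settings, for competitors whose bids are convex and additive over products.

| Bids | Market design | Uncertain data | Necessary and sufficient condition |
|---|---|---|---|
| discrete | any monotone requirement | daily prices | laminar requirement (Theorem 1b) |
| discrete | any monotone requirement | daily supply curves | paired requirement (Theorem 1c) |
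| continuous | linear requirements, all right-hand sides | daily prices | compatible rows (Theorem 2) |
| continuous | monotone linear recourse | demand and recourse | compatible kinks (Theorem 3) |

Theorem 1 contains the theorem of Sessa et al. as a one-product case. It also shows that the polymatroid condition of Karaca et al. is no longer sufficient once there are two price scenarios.

Section 2 introduces the market. Section 3 collects the tools and proves the three theorems. Section 4 applies them to Swiss-type, cascading and multi-area reserves.

## 2. Two-stage auction market setup

### 2.1 Bids and clearing

The TSO buys $t$ products. With *discrete bids*, quantities lie in $X=\mathbb Z_+^t$, in units of a common power increment. With *continuous bids*, $X=\mathbb R_+^t$. We write $e_i$ for a unit vector, $\chi_A$ for the indicator vector of a set of products, and $x(A)=\sum_{i\in A}x_i$. A family of sets is *laminar* if any two members are nested or disjoint.

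Each participant $l\in L$ submits a lower semicontinuous cost function $c_l\ge0$ on a compact subset of $X$, with $c_l(0)=0$. True costs have the same form. A bid is *regular* if its domain is a box and it is a sum of continuous, convex, nondecreasing functions of single products.

Let $F(x)$ be the expected second-stage cost after the TSO has bought $x$. It is finite, continuous and nonincreasing in all our models. With participants $S\subseteq L$, the market is cleared by

$$J(S)=\min\ \sum_{l\in S}c_l(x_l)+F\Big(\sum_{l\in S}x_l\Big).$$

### 2.2 The VCG mechanism

Given an optimal allocation $x^\star$, participant $l$ is paid
$$q_l=c_l(x_l^\star)+J(L\setminus l)-J(L).$$
Its utility is this payment minus its true cost.

**Definition 1.** The market is *coalition-proof* if the following statements hold for all finite sets of participants.

1. Against regular bids, a group that wins nothing by bidding truthfully cannot obtain positive total utility by any joint deviation.
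2. Against regular bids, no participant earns more with several identities than with one truthful bid.
3. With regular truthful bids the outcome is in the core, that is,
$$\sum_{l\in K}\big(J(L\setminus l)-J(L)\big)\le J(L\setminus K)-J(L)\qquad\forall K\subseteq L.$$

The market is *manipulable* if each of the three statements fails in some instance where all costs and bids are regular.

In statements 1 and 2, the deviators' costs and bids need not be regular. Statement 3, applied to all participant sets and all pairs $K$, gives the payoff monotonicity of Sessa et al.

**Example 1.** The TSO must eventually hold reserves satisfying
$$x_1+x_2\ge1,\qquad x_2+x_3\ge1,\qquad x_1+x_2+x_3\ge2.$$
These requirements are of polymatroid type, so the market is coalition-proof for any known daily prices. Let the daily prices instead be $(100,100,0)$ or $(0,100,100)$, with equal probability. Then
$$F(x)=50(1-x_1-x_2)^++50(1-x_2-x_3)^+.$$
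Plant $i$ can supply one unit of product $i$, at true costs $30$, $40$ and $30$. With truthful bids, only plant 2 wins. If plants 1 and 3 both bid zero, they win and receive $40$ each.

Checking each scenario separately is therefore not enough.

## 3. Solution approach for the stochastic VCG market

### 3.1 Ensuring coalition-proof payments

This subsection adapts known arguments about substitutes. A set of regular bids aggregates to one regular bid $C$. Its *residual cost* is
$$R(z)=\min_x\ C(x)+F(z+x),$$
which is nonincreasing. We say that $R$ has *increasing differences* if
$$R(z+u+v)-R(z+u)-R(z+v)+R(z)\ge0\qquad\forall z,u,v\in X.\tag{1}$$
The first lemma follows the false-name argument of Lehmann et al. (2006).

**Lemma 1.** If every residual cost satisfies (1), the market is coalition-proof.

*Proof.* Let $R$ be the residual cost of the participants outside $K$. Suppose that the members of $K$ win $z_1,\dots,z_n$, with sum $z$. Then $J(L)=\sum_Kc_l(z_l)+R(z)$. Removing $l$ while keeping the other allocations in $K$ gives
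$$q_l\le R(z-z_l)-R(z)\le R(z_1+\dots+z_{l-1})-R(z_1+\dots+z_l),$$
where the second step is (1). Hence $\sum_Kq_l\le R(0)-R(z)$.

Let $\bar c$ be the true cost at which the group, or the owner of the identities, supplies $z$. Its utility is at most $R(0)-\min(R+\bar c)$. This is zero for a losing group, and it is the truthful utility for a single owner. Finally, subtracting $\sum_Kc_l(z_l)$ from the payment bound gives the core inequality. ∎

**Lemma 2.** Let $u,v\in X$ be positive multiples of $e_i,e_j$, possibly with $i=j$. Suppose that some residual cost satisfies
$$R(z)=R(0)-p^\top z+\rho(z)\qquad\text{for } z\in X,\ z\le u+v,$$
where $\rho\ge0$, $\rho(u+v)=0$ and $\rho(u),\rho(v)>0$. Then the market is manipulable.

*Proof.* Since $R$ is nonincreasing, $p_i,p_j>0$. Add two plants with capacities $u,v$ and true unit costs $p_i+\varepsilon$, $p_j+\varepsilon$. As $\rho\ge0$, they win nothing by bidding truthfully, whether separately or as one firm.

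If both bid zero, the first is paid $R(v)-R(u+v)=p^\top u+\rho(v)$, and the second is paid $p^\top v+\rho(u)$. Both profit when $\varepsilon$ is small, so statements 1 and 2 fail. If their true costs are zero, their utilities sum to more than $p^\top(u+v)=R(0)-R(u+v)$, so statement 3 fails. ∎

For discrete bids, substitutability is M$^\natural$-convexity (Fujishige and Yang, 2003; Murota, 2016). Define
$$H_{ij}(x)=F(x+e_i+e_j)-F(x+e_i)-F(x+e_j)+F(x).$$
We use three standard facts (Murota, 2003, Chapters 4 and 6; Hirai and Murota, 2004; Murota, 2016, Section 4).

- **(M1)** A real function on $\mathbb Z_+^t$ is M$^\natural$-convex if and only if, for all $x$ and all $i,j,k$, not necessarily distinct,
$$H_{ij}(x)\ge0,\qquad H_{ij}(x)\ge\min\{H_{ik}(x),H_{jk}(x)\}.\tag{2}$$
- **(M2)** A sum of convex functions of $x(A)$ over a laminar family is M$^\natural$-convex; the value $+\infty$ is allowed. The class is closed under restriction to boxes, and under infimal convolution when the result is never $-\infty$.
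- **(M3)** The minimizers of an M$^\natural$-convex function are the integer points of an integral generalized polymatroid. Conversely, the function equal to $0$ on such a set and to $+\infty$ elsewhere is M$^\natural$-convex.

**Lemma 3.** With discrete bids, the market is coalition-proof if $F$ satisfies (2), and manipulable otherwise.

*Proof.* A residual cost is the convolution of $F$ with $x\mapsto C(-x)$, restricted to $X$. If (2) holds, it is M$^\natural$-convex by (M1) and (M2). Its second differences are then nonnegative, and summing them gives (1).

Suppose that (2) fails at $x$. A competitor offering $x$ for free yields the residual cost $F(x+z)$. We claim that some residual cost has a negative $(i,j)$ second difference at $0$. This is clear if $H_{ij}(x)<0$.

Otherwise $H_{ij}(x)<h:=\min\{H_{ik}(x),H_{jk}(x)\}$. Put $g(z)=F(x+z)-F(x+z+e_k)\ge0$. Add an offer of one unit of product $k$ at the price $\beta=\max\{g(e_i),g(e_j)\}=g(0)-h$. The residual cost becomes
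$$R(z)=F(x+z)-(g(z)-\beta)^+,$$
whose second difference is at most $H_{ij}(x)-h<0$. This proves the claim.

Write the negative difference as $-\delta$. Lemma 2 applies with $u=e_i$, $v=e_j$ and $p_n=R(0)-R(e_n)+\delta/2$ for $n\in\{i,j\}$. ∎

For continuous bids we use the dual description of substitutes, as in Milgrom and Strulovici (2009). We also use Topkis's theorem (Topkis, 1998): on a product of lattices, taking the supremum over one factor preserves supermodularity, and taking the infimum preserves submodularity.

A *price representation* of $F$ is an identity
$$F(x)=\sup_{p\in\Lambda}\Big\{\sigma(p)-\sum_{i=1}^tp_ix_i\Big\},$$
where $\Lambda$ is a convex sublattice of $\mathbb R^n$ for some $n\ge t$, and $\sigma:\Lambda\to\mathbb R$ is concave and supermodular.

**Lemma 4.** With continuous bids, the market is coalition-proof if $F$ has a price representation.

*Proof.* The domain of $C$ is a compact box, so the minimax theorem gives
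$$R(z)=\sup_{p\in\Lambda}\Big\{\sigma(p)+\sum_i\min_{x_i}\big(C_i(x_i)-p_ix_i\big)-\sum_ip_iz_i\Big\}.$$
The expression in braces is supermodular in $(p,-z)$, so $R$ is supermodular. It is also convex. Thus (1) holds when $u,v$ are multiples of unit vectors, and the general case follows by telescoping. Apply Lemma 1. ∎

### 3.2 Discrete bids and an uncertain daily market

The TSO must eventually hold a vector in a nonempty *requirement set* $P\subseteq\mathbb Z_+^t$. We assume only monotonicity: $x\in P$ and $x'\ge x$ imply $x'\in P$. In particular, $P$ may be defined by limits on deficit probabilities.

A scenario specifies daily supply curves $d(y)=\sum_id_i(y_i)$. Each $d_i:\mathbb Z_+\to\mathbb R_+$ is convex and nondecreasing, with $d_i(0)=0$. Then
$$Q_d(x)=\min\{d(y):y\in\mathbb Z_+^t,\ x+y\in P\},\qquad F=\mathbb E\,Q_d.\tag{3}$$
We assume that $\mathbb E\,d(y)<\infty$ for every $y$.

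**Definition 2.** The set $P$ is

- *polymatroidal* if $P=\{x\in\mathbb Z_+^t:x(T)\ge M(T)\ \forall T\}$ for an integer supermodular function $M\ge0$ with $M(\emptyset)=0$;
- *laminar* if $P=\{x\in\mathbb Z_+^t:x(A)\ge M_A\ \forall A\in\mathcal L\}$ for a laminar family $\mathcal L$ of nonempty sets and integers $M_A\ge0$;
- *paired* if it has a laminar description in which any two distinct members properly contained in a member $U$ partition $U$.

A paired requirement thus consists of independent blocks, each with at most two classes of interchangeable products. Polymatroidal sets are exactly the monotone subsets of $\mathbb Z_+^t$ of the kind in (M3). By (M2), they include the laminar sets.

**Theorem 1.** Consider market (3) with discrete bids.

a) It is coalition-proof for every deterministic $d$ if and only if $P$ is polymatroidal.

b) It is coalition-proof for every distribution of linear curves $d(y)=\pi^\top y$ if and only if $P$ is laminar.

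c) It is coalition-proof for every distribution of curves $d$ if and only if $P$ is paired.

When a condition fails, the market is manipulable for one scenario, or two equally likely scenarios, of the corresponding kind.

Part (a) is included for comparison. Its sufficiency is the discrete form of Theorem 5 of Karaca et al. (2019), and both directions follow quickly from the facts above. The model of Theorem 4 of Sessa et al. is the case $t=1$ with a prohibitively high daily price.

For part (b) we need a formula for the second-stage cost. Let $\mathcal L$ be laminar and contain all singletons, adding them with $M_A=0$ if necessary. Write $A^+$ for the parent of $A$. Define
$$s_{\{i\}}(x)=\max\{M_{\{i\}},x_i\},\qquad s_A(x)=\max\Big\{M_A,\sum_{B:B^+=A}s_B(x)\Big\}\quad(|A|\ge2).$$
Put $\pi_A=\min_{i\in A}\pi_i$ and $\lambda_A=\pi_A-\pi_{A^+}\ge0$, with $\pi_{A^+}=0$ for maximal $A$.

**Lemma 5.** Every $w\ge x$ satisfying the laminar requirements has $w(A)\ge s_A(x)$ for all $A\in\mathcal L$. Prescribe $w(V)=s_V(x)+\eta_V$, with $\eta_V\ge0$, for each maximal member $V$. Then the minimum of $\pi^\top(w-x)$ over such $w$ is
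$$\sum_{A\in\mathcal L}\lambda_As_A(x)-\pi^\top x+\sum_V\pi_V\eta_V.\tag{4}$$
This holds over the reals, and over the integers when the quantities are integers.

*Proof.* The first claim follows by induction. Since $\pi^\top w=\sum_A\lambda_Aw(A)$, it makes (4) a lower bound. To attain the bound, buy $s_{\{i\}}-x_i$ units of each product $i$. For each larger $A$, buy $s_A-\sum_{B^+=A}s_B$ units of its cheapest product. Finally, buy $\eta_V$ units of the cheapest product of each $V$. ∎

*Proof of Theorem 1.*

**(a)** If $P$ is polymatroidal, $Q_d$ is M$^\natural$-convex by (M2) and (M3). Otherwise take $d(y)=\sum_iy_i$. The set of minimizers of $Q_d$ is $P$, so $Q_d$ is not M$^\natural$-convex. Lemma 3 gives both conclusions.

**(b), sufficiency.** By Lemma 5,
$$F(x)=\sum_A(\mathbb E\lambda_A)s_A(x)-(\mathbb E\pi)^\top x.$$
We realize this function in a larger deterministic market. Price each original product at $\mathbb E\pi_i$. For each non-singleton $A\in\mathcal L$, add an artificial product with price $\mathbb E\pi_A$, and let it count toward $A$ and all members containing $A$.

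The enlarged requirements are laminar. The lowest price in the enlarged $A$ is $\mathbb E\pi_A$, because $\mathbb E\pi_B\ge\mathbb E\pi_A$ for $B\subseteq A$. By Lemma 5, the second-stage cost of the enlarged market equals $F(x)$ when the artificial holdings are zero. Hence $F$ is M$^\natural$-convex by the proof of (a) and by (M2), and Lemma 3 applies.

**(b), necessity.** By the proof of (a), we may assume that $P$ is polymatroidal. Call a nonempty set $A$ *essential* if
$$M(A)>M(T)+M(A\setminus T)\qquad\text{whenever }\emptyset\ne T\subsetneq A.$$
By induction on set size, the essential constraints imply all the others. So if $P$ is not laminar, there are essential sets $A,B$ for which $W=A\cap B$, $A\setminus B$ and $B\setminus A$ are all nonempty.

A *base* of $S$ is a vector $x\in\mathbb R^S$ with $x(S)=M(S)$ and $x(T)\ge M(T)$ for all $T\subseteq S$. We use the following facts (Frank and Tardos, 1988).

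- For each $T\subseteq S$, some base of $S$ has $x(T)=M(T)$.
- The bases of $A$ project onto the integral generalized polymatroid
$$Z_A=\{z\in\mathbb R^W:M(T)\le z(T)\le M(A)-M(A\setminus T)\ \ \forall T\subseteq W\},$$
and each integer point of $Z_A$ extends to an integer base of $A$.
- The intersection of two integral generalized polymatroids is an integral polyhedron.

Every base $z$ of $W$ lies in $Z_A\cap Z_B$. Indeed, supermodularity gives
$$z(T)\le M(W)-M(W\setminus T)\le M(A)-M(A\setminus T),$$
and likewise for $B$.

For each nonempty $T\subseteq W$, choose a base of $W$ with $z(T)=M(T)$. As $A$ and $B$ are essential, it satisfies both upper bounds for $T$ strictly. The average of these bases satisfies all upper bounds for nonempty sets strictly. Increasing it slightly gives a point of $Z_A\cap Z_B$ with $z(W)>M(W)$. By integrality, some integer point has the same property.

Extend this point to integer bases of $A$ and of $B$. They agree on $W$, so together they define $x\in\mathbb Z_+^t$, with zeros outside $A\cup B$.

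Call $T$ *tight* if $x(T)=M(T)$. By supermodularity, the tight subsets of $A$ are closed under unions and intersections, as are those of $B$. Since $W$ is not tight, some $k\in W$ belongs to no tight subset of $W$. In particular, $x'=x-e_k\ge0$.

The smallest tight subset of $A$ containing $k$ must then contain some $i\in A\setminus B$. Every subset of $A$ containing $k$ but not $i$ has slack at least one. Hence $x'+e_i$ satisfies all requirements within $A$. So does $x'+e_k$, whereas $x'$ does not. In the same way we find $j\in B\setminus A$ for $B$.

Take the equally likely prices $\chi_A$ and $\chi_B$. In the first scenario, products outside $A$ are free. Its cost depends only on the coordinates in $A$, and vanishes exactly when the requirements within $A$ hold. At $x'$ it therefore has $H_{ik}>0$ and $H_{ij}=H_{jk}=0$. The second scenario has $H_{jk}>0$ and $H_{ij}=H_{ik}=0$. Their average violates (2).

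**(c), sufficiency.** Each $Q_d$ is a sum, over blocks, of functions of at most two class totals. Its second differences vanish across blocks. Within a block they depend only on the classes, and we denote them by $h_{11},h_{12},h_{22}$. Since $Q_d$ satisfies (2),
$$h_{11}\ge h_{12},\qquad h_{22}\ge h_{12},\qquad h_{12}\ge0,$$
or simply $h_{11}\ge0$ for a block with one class. These linear conditions survive expectation and, with the block structure, imply (2).

**(c), necessity.** By (b), we may assume that $P$ is laminar. Delete redundant requirements until
$$n_A:=M_A-\sum_{B^+=A}M_B\ge1\qquad\forall A\in\mathcal L.$$
Note that $\sum_{A'\subseteq A}n_{A'}=M_A$, where such sums run over $\mathcal L$. For members $B\subsetneq U$, we construct scenarios with costs
$$Q^B(x)=(1-x(B))^+,\qquad Q^{B,U}(x)=\max\{0,\,1-x(B),\,2-x(U)\}.$$

For $Q^{B,U}$, choose a product $i(A)\in A$ for each member $A\subseteq U$, with $i(A)\notin B$ whenever $A\not\subseteq B$. Put
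$$w=\sum_{A\subseteq U}n_Ae_{i(A)}-e_{i(B)}-e_{i(U)}\ge0.$$
Then $w(B)=M_B-1$ and $w(U)=M_U-2$. Members strictly between $B$ and $U$ lack at most one unit, and all other members within $U$ are satisfied. So for $z\ge0$, the vector $w+z$ meets the requirements within $U$ exactly when $z(B)\ge1$ and $z(U)\ge2$.

The curves $d_i(y_i)=(y_i-w_i)^+$ on $U$, with $d_i=0$ elsewhere, therefore give $Q^{B,U}$. The same curves on $B$, with $w=\sum_{A\subseteq B}n_Ae_{i(A)}-e_{i(B)}$, give $Q^B$.

If $P$ is not paired, some member $U$ properly contains distinct members $B,B'$ that do not partition it. There are two cases.

- If $B'\subsetneq B$, choose $i\in B'$, $k\in B\setminus B'$ and $j\in U\setminus B$. Use the scenarios $Q^B$ and $Q^{B',U}$.
- If $B\cap B'=\emptyset$, choose $i\in B'$, $j\in B$ and $k\in U\setminus(B\cup B')$. Use $Q^{B,U}$ and $Q^{B',U}$.

In both cases, $(H_{ij},H_{ik},H_{jk})$ at $0$ equals $(0,1,0)$ in the first scenario and $(0,0,1)$ in the second. Their average violates (2). ∎

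### 3.3 Continuous bids and linearized requirements

Sessa et al. propose continuous bids and linearized probabilistic constraints as a route to the stochastic market. Linearization produces weighted requirements, which need not be of polymatroid type. Let $G$ be a nonnegative matrix without zero rows, and consider
$$F(x)=\mathbb E\,\min\{\pi^\top y:y\ge0,\ G(x+y)\ge h\},\tag{5}$$
where $h\ge0$ is fixed and $\pi\ge0$ is random with finite mean.

**Definition 3.** Two vectors $a,b\in\mathbb R_+^t$ are *compatible* if the nonzero points $(a_i,b_i)$, $i=1,\dots,t$, lie on at most two rays from the origin.

Two indicator vectors are compatible exactly when their sets are nested or disjoint. If $a,b$ are incompatible, one of three rays lies between the other two. There are then products $i,j,k$ whose points are nonzero, pairwise nonparallel, and satisfy
$$(a_k,b_k)=\alpha(a_i,b_i)+\beta(a_j,b_j),\qquad\alpha,\beta>0.\tag{6}$$

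**Theorem 2.** With continuous bids, market (5) is coalition-proof for every $h\ge0$ and every price distribution if and only if the rows of $G$ are pairwise compatible. Otherwise it is manipulable for some $h$ and some deterministic $\pi$.

The proof needs a description of compatible families. Rescaling the units of products preserves both compatibility and regularity of bids.

**Lemma 6.** Consider a finite, pairwise compatible family of nonzero vectors. Its maximal supports, called *blocks*, are disjoint. After rescaling products and vectors and deleting repetitions, each block $U$ splits into classes $V_1,\dots,V_r$ with the following properties.

1. The vectors supported on proper subsets of $U$ are indicators of a laminar family, with each set inside one class.
2. The vectors with support $U$ span the same space as the class indicators.
3. If $r\ge3$, the vectors with support $U$ are exactly $g_1,\dots,g_r$. Here $g_k$ equals $1$ on $V_1\cup\dots\cup V_k$ and $\theta$ on the rest of $U$, for a common $\theta\in(0,1)$.

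*Proof.* Supports that intersect without being nested produce three rays. So the supports are laminar. Rescale so that $\chi_U$ belongs to the family. Let the classes form the coarsest partition on which all vectors with support $U$ are constant.

Suppose that $a$ has support $U$ and $b$ has smaller support inside $U$. The horizontal ray occurs, so $b$ is proportional to $a$ on the support of $b$. Applying this first to $a=\chi_U$ and then to every such $a$ proves statement 1.

Any nonconstant vector with support $U$ takes two values there, by compatibility with $\chi_U$. Scale it to equal $1$ on a set $S$ and $\theta<1$ on $U\setminus S$. The ratio of two such vectors, with data $(S,\theta)$ and $(S',\theta')$, is
$$1/\theta'\ \text{ on }S\setminus S',\qquad\theta\ \text{ on }S'\setminus S,\qquad1\ \text{ on }S\cap S',\qquad\theta/\theta'\ \text{ elsewhere in }U.$$
The last two values lie strictly between the first two. Thus, if $S,S'$ are not nested, they are complementary. If they are strictly nested, then $\theta=\theta'$.

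If all the partitions $\{S,U\setminus S\}$ coincide, or there are none, then $r\le2$. Otherwise, any two vectors with different partitions have nested sets and equal $\theta$, so $\theta$ is common to all. Complementary sets cannot then both occur, since no nonempty proper subset of $U$ is nested with both. The sets therefore form a chain, which proves statement 3. Statement 2 is immediate in both cases. ∎

*Proof of Theorem 2.*

**Necessity.** Let rows $a,b$ satisfy (6). Give them right-hand sides $a_k,b_k$, and set all other right-hand sides to zero. Put $p=a+b$, $\pi_k=p_k$, and $\pi_n=p_n+1$ for $n\ne k$. Then
$$F(z)=p_k-p^\top z+\rho(z),$$
where $\rho(z)$ is the minimum, over feasible $y$, of $\sum_{n\ne k}y_n$ plus the slacks of the two constraints.

Thus $\rho\ge0$, with equality exactly when buying only product $k$ can make both constraints tight. For $u=\alpha e_i$ and $v=\beta e_j$, this is possible at $0$ and at $u+v$, but not at $u$ or $v$. Lemma 2 applies with $R=F$.

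**Sufficiency.** Add the redundant rows $e_i$ with right-hand side zero; they are compatible with every vector. Apply Lemma 6, keeping the strongest of any repeated constraints. Let $\mathcal L$ consist of the sets in statement 1, the classes and the singletons. Put $M_A=0$ where statement 1 gives no requirement. The maximal members of $\mathcal L$ are the classes.

For a block $U$, let $P_U\subseteq\mathbb R^r$ be the set of class totals satisfying the rows with support $U$. For $s\in\mathbb R^r$, define
$$\psi_\pi(s)=\min\Big\{\sum_{V\subseteq U}\pi_V\eta_V:\eta\ge0,\ s+\eta\in P_U\Big\},\qquad\Psi_U=\mathbb E\,\psi_\pi,$$
where $V$ runs over the classes. Write $\bar\pi_A=\mathbb E\pi_A$. Lemma 5 gives
$$F(x)=\sum_A(\mathbb E\lambda_A)s_A(x)-\sum_i\bar\pi_{\{i\}}x_i+\sum_U\Psi_U\big((s_V(x))_{V\subseteq U}\big).\tag{7}$$

We first show that each $\Psi_U$ has a price representation whose prices $\nu\in\mathbb R^r$ satisfy $\nu_V\le\bar\pi_V$. In this step, $\pi$ denotes the vector of class prices. Let $\mathcal K$ be the cone generated by the rows defining $P_U$, and let $\tau(\nu)=\min_{w\in P_U}\nu^\top w$ on $\mathcal K$. Linear programming duality gives
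$$\psi_\pi(s)=\max\{\tau(\nu)-\nu^\top s:\nu\in\mathcal K,\ \nu\le\pi\}.\tag{8}$$

*Case $r\le2$.* Put $\sigma(\nu)=\inf_s\{\Psi_U(s)+\nu^\top s\}$. Convex duality gives $\Psi_U(s)=\sup_\nu\{\sigma(\nu)-\nu^\top s\}$. The function $\Psi_U(s)+\bar\pi_Vs_V$ is nondecreasing in $s_V$, so $\sigma(\nu)=-\infty$ if $\nu_V>\bar\pi_V$. It remains to prove that $\sigma$ is supermodular, which is automatic for $r=1$.

Let $r=2$. For incomparable $\nu,\nu'\in\mathcal K$, their join and meet lie in the cone generated by $\nu,\nu'$, and sum to $\nu+\nu'$. Hence $\mathcal K$ is a sublattice, and the concave, positively homogeneous function $\tau$ is supermodular. By (8) and Topkis's theorem, each $\psi_\pi$ is supermodular, and so is $\Psi_U$.

It follows that $\Psi_U(s)+\nu^\top s$ is submodular in $(s_1,-s_2,-\nu_1,\nu_2)$. Its infimum $\sigma$ is thus submodular in $(-\nu_1,\nu_2)$, which means supermodular in $\nu$. This holds with the value $-\infty$ allowed, so the domain of $\sigma$ is a sublattice.

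*Case $r\ge3$.* The rows $g_k$ are linearly independent, so $\tau$ is linear. They generate the sublattice
$$\mathcal K=\{\nu:\nu_1\ge\dots\ge\nu_r\ge\theta\nu_1\}.$$
The compact sublattice $\{\nu\in\mathcal K:\nu\le\pi\}$ has a greatest element $\hat\pi$, and (8) gives $\psi_\pi=\psi_{\hat\pi}$.

In the primal problem, substitute $f_k=g_k^\top\eta$. With $f_0=\theta f_r$, we have $f_k-f_{k-1}=(1-\theta)\eta_k$. Writing $h_k$ for the right-hand side of $g_k$, the feasible set becomes
$$\{f:\theta f_r\le f_1\le\dots\le f_r,\quad f_k\ge h_k-g_k^\top s\ \ \forall k\}.$$
It is nonempty, closed, bounded below and closed under componentwise minima. So it has a least element.

For prices in $\mathcal K$, the objective is a nonnegative combination of the $f_k$. This least element is therefore optimal for all such prices, and $\psi_\pi(s)$ is linear in $\pi$ on $\mathcal K$. Hence $\Psi_U=\psi_{\mathbb E\hat\pi}$. Since $\mathbb E\hat\pi_V\le\bar\pi_V$, formula (8) is the required representation.

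*Assembling the representation.* Add the block representations to obtain one pair $(\sigma,\Lambda)$, and substitute it into (7). For each class $V$, write $p_{V^+}=\nu_V$. The coefficient of $s_V$ is then $\bar\pi_V-p_{V^+}\ge0$.

Starting at the classes and moving down $\mathcal L$, apply the identity
$$(\bar\pi_A-p_{A^+})\max\{M_A,\zeta\}=\max_{p_{A^+}\le p_A\le\bar\pi_A}\big\{(p_A-p_{A^+})M_A+(\bar\pi_A-p_A)\zeta\big\}.$$
Here $\zeta=\sum_{B^+=A}s_B$, or $\zeta=x_i$ if $A=\{i\}$. Each child $B$ acquires the coefficient $\mathbb E\lambda_B+\bar\pi_A-p_A=\bar\pi_B-p_A\ge0$, so the process continues to the singletons. It yields
$$F(x)=\sup\Big\{\sigma(\nu)+\sum_AM_A(p_A-p_{A^+})-\sum_ip_{\{i\}}x_i:\ \nu\in\Lambda,\ p_{A^+}\le p_A\le\bar\pi_A\ \forall A\Big\}.$$
The feasible set is a convex sublattice, and the added terms are linear. This is a price representation, so Lemma 4 applies. ∎

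### 3.4 Continuous bids and general linear recourse

We now let the second stage be any linear program whose value is finite and nonincreasing in the net position $x-\xi$, where $\xi$ is random demand. Let $Q_1,\dots,Q_n:\mathbb R^t\to\mathbb R$ be nonincreasing, convex and piecewise linear, with finitely many pieces. Consider
$$F(x)=\mathbb E\,Q_\omega(x-\xi),\tag{9}$$
where $(\omega,\xi)\in\{1,\dots,n\}\times\mathbb R^t$ is random and $\mathbb E\|\xi\|<\infty$. A *kink vector* is the difference between the gradients of some $Q_\omega$ on two maximal linearity regions that share a facet.

**Theorem 3.** With continuous bids, market (9) is coalition-proof for every distribution of $(\omega,\xi)$ if and only if the kink vectors can be signed to be nonnegative and are then pairwise compatible. Otherwise it is manipulable for one scenario or two equally likely scenarios.

We need a matrix lemma. For indicator vectors it reduces to the theorem on inverses of ultrametric matrices of Martínez et al. (1994). Its proof uses a determinant expansion in the spirit of Ben-Tal and Teboulle (1990).

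**Lemma 7.** Let $N$ be a finite, pairwise compatible family, let $w_a\ge0$, and let $D$ be diagonal and positive definite. Then $(D+\sum_{a\in N}w_aaa^\top)^{-1}$ has nonpositive off-diagonal entries.

*Proof.* By rescaling, assume that $D=I$. The span of the indicators of a laminar family has a basis of nonnegative vectors with disjoint supports: remove from each set its children, and discard empty sets. This property survives rescaling. By Lemma 6, it holds for the span of every $S\subseteq N$. The orthogonal projector $\Pi_S$ onto that span is therefore entrywise nonnegative.

Fix $i\ne j$. The $(i,j)$ entry of the adjugate of $I+\sum_aw_aaa^\top$ is affine in each $w_a$, because $aa^\top$ has rank at most one. Put $T_s=I+s\sum_{a\in S}aa^\top$. The coefficient of $\prod_{a\in S}w_a$ in that entry is
$$\lim_{s\to\infty}s^{-|S|}\det(T_s)\,(T_s^{-1})_{ij}=-\det\big[a^\top b\big]_{a,b\in S}\,(\Pi_S)_{ij}\le0.$$
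So the adjugate entry is nonpositive for all $w\ge0$, while the determinant is positive. ∎

*Proof of Theorem 3.*

**Sufficiency.** Let $N$ be the family of nonnegative kink vectors. The distributional Hessian of $Q_\omega$ is a sum of matrices $aa^\top$, $a\in N$, multiplied by nonnegative surface measures. Convolve $F$ with a smooth probability density supported in a ball of radius $\varepsilon$. The result $F_\varepsilon$ satisfies
$$\nabla^2F_\varepsilon(z)=\sum_{a\in N}w_a(z)aa^\top,\qquad w_a(z)\ge0.$$

Let $C$ be a regular bid, and let $\gamma$ be a Lipschitz constant of $F$ for the 1-norm. Replace $C$ by $\min_{x'}\{C(x')+\gamma\|x-x'\|_1\}$. This function is separable, convex and Lipschitz on $\mathbb R^t$, and it gives the same residual cost $R$. Smooth it in the same way and add $\varepsilon\|x\|^2$, obtaining $C_\varepsilon$.

Both smoothings change values uniformly by $O(\varepsilon)$. Hence the convex functions
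$$R_\varepsilon(z)=\min_{x\in\mathbb R^t}\ C_\varepsilon(x)+F_\varepsilon(z+x)$$
converge pointwise to $R$.

At the unique minimizer, let $D=\nabla^2C_\varepsilon$ and $H=\nabla^2F_\varepsilon$. The matrix $D$ is diagonal and positive definite. Differentiating the first-order condition gives
$$\nabla^2R_\varepsilon=D(D+H)^{-1}H=D-D(D+H)^{-1}D.$$
The off-diagonal entries are nonnegative by Lemma 7, and the diagonal entries by convexity. Thus $R_\varepsilon$ satisfies (1), and so does $R$. Apply Lemma 1.

**Necessity.** For a kink vector $a$, choose a relative interior point $z_a$ of its facet. For small $w$, the corresponding $Q_\omega(z_a+w)$ is an affine function plus $\frac12|a^\top w|$.

Suppose first that $a_i>0>a_j$. Take the single scenario with this $\omega$ and $\xi=-z_a$. For small $\delta>0$, Lemma 2 applies with $R=F$, $\rho(z)=\frac12|a^\top z|$, $u=\delta|a_j|e_i$ and $v=\delta a_ie_j$.

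Suppose next that nonnegative kink vectors $a,b$ satisfy (6). Take the equally likely demands $\delta e_k-z_a$ and $\delta e_k-z_b$, each with its own $\omega$. For small $w=x-\delta e_k$,
$$F(x)=\text{const}-p^\top w+\tfrac14\big(|a^\top w|+|b^\top w|\big),$$
where $p\ge0$ by monotonicity. Let a competitor offer $\delta$ units of product $k$ at unit price $p_k$. For small $\delta$ and $z$, we obtain $R(z)=R(0)-p^\top z+\rho(z)$, with
$$\rho(z)=\min_{0\le s\le\delta}\tfrac14\big(|a^\top(z-se_k)|+|b^\top(z-se_k)|\big).$$
Put $u=\delta\alpha e_i$ and $v=\delta\beta e_j$. Equation (6) gives $\rho(u+v)=0$. Its three points are nonparallel, so $\rho(u),\rho(v)>0$. Lemma 2 applies. ∎

## 4. Applications and analysis

**Swiss-type reserves.** Suppose that symmetric secondary reserve counts toward both an upward and a downward requirement, while each tertiary product counts toward one. The two rows have sign patterns $(+,+,0)$ and $(+,0,+)$, so they are incompatible whatever the weights. Continuous bids and linearization alone therefore cannot guarantee payoff monotonicity. Karaca et al. (2019, Example 2) give a deterministic instance of this failure.

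Theorem 2 also provides a remedy. Sell upward and downward secondary reserve as separate products, and let each linear requirement concern one direction only. Each direction then has two products, so all rows are compatible. With continuous bids, the market is coalition-proof for any nonnegative weights and any joint distribution of daily prices.

**Cascading reserves.** If faster reserves can replace slower ones, the requirements take the form
$$x_1+\dots+x_k\ge M_k\quad(k=1,\dots,t),\qquad 0<M_1<\dots<M_t.$$
These are laminar, so any distribution of daily prices is safe in both bid formats. For discrete bids and $t\ge3$, the proof of Theorem 1(c) gives two scenarios of daily supply curves that make the market manipulable. Uncertainty about daily volumes thus restricts the design more than uncertainty about prices.

**Multi-area reserves.** Let the products be reserves in $t\ge2$ areas. Let the feasible net exports form a polytope $\mathcal F$ of dimension $t-1$ in the hyperplane $\sum_if_i=0$. This covers connected transport and DC power flow models with finite positive line limits. With a uniform shortfall penalty, normalized to one, the recourse is
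$$Q(z)=\min_{f\in\mathcal F}\sum_i(f_i-z_i)^+.$$

**Corollary 1.** With continuous bids, this market is coalition-proof for every demand distribution if and only if $t=2$.

*Proof.* The minimax theorem gives
$$Q(z)=\max_{p\in[0,1]^t}\Big\{\min_{f\in\mathcal F}p^\top f-p^\top z\Big\}.$$
By polyhedral duality, the kink vectors are the edge vectors of the subdivision of the cube by the inner normal fan of $\mathcal F$. For $t=2$, these are $(1,0)$, $(0,1)$ and $(1,1)$, which are compatible.

Let $t\ge3$. Normalize an inner facet normal $g$, by scaling and adding a multiple of $\mathbf 1$, so that its minimum is $0$ and its maximum is $1$. Its normal cone meets the cube in the triangle with vertices $0,g,\mathbf 1$. Hence $g$, $\mathbf 1-g$ and $\mathbf 1$ are kink vectors.

Compatibility with $\mathbf 1$ forces $g$ to be an indicator vector. Two nonparallel facets then give distinct partitions $\{A,A^c\}$ and $\{B,B^c\}$, and all four indicators are kink vectors. At least three of the four intersections between the two partitions are nonempty. So two of the four sets intersect without being nested, and their indicators are incompatible. Theorem 3 gives both conclusions. ∎

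## 5. Conclusion

We extended the guarantee against shill bidding and loser collusion to two-stage stochastic markets with several products and regular competing bids. In each model, the condition obtained is necessary and sufficient for the guarantee to hold under every distribution (and, in Theorem 2, every right-hand side). It can therefore be checked when the market is designed, before any forecast is chosen.

A design that fails the test may still be safe for a particular distribution. As in the earlier work, the guarantee does not cover coalitions of winners who raise their bids.

## References

Abbaspourtorbati, F. and Zima, M. (2016). The Swiss reserve market: Stochastic programming in practice. *IEEE Transactions on Power Systems*, 31(2).

Ausubel, L.M. and Milgrom, P. (2002). Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, 1(1).

Balkanski, E. and Paes Leme, R. (2018). On the construction of substitutes. *ACM Conference on Economics and Computation*. arXiv:1805.03726.

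Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139.

Frank, A. and Tardos, É. (1988). Generalized polymatroids and submodular flows. *Mathematical Programming*, 42.

Fujishige, S. and Yang, Z. (2003). A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 28(3).

Hirai, H. and Murota, K. (2004). M-convex functions and tree metrics. *Japan Journal of Industrial and Applied Mathematics*, 21.

Karaca, O. and Kamgarpour, M. (2018). Exploiting weak supermodularity for coalition-proof mechanisms. arXiv:1803.11030.

Karaca, O., Sessa, P.G., Walton, N. and Kamgarpour, M. (2019). Designing coalition-proof reverse auctions over continuous goods. *IEEE Transactions on Automatic Control*, 64(11). arXiv:1711.06774.

Lehmann, B., Lehmann, D. and Nisan, N. (2006). Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55(2).

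Martínez, S., Michon, G. and San Martín, J. (1994). Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM Journal on Matrix Analysis and Applications*, 15(1).

Milgrom, P. and Strulovici, B. (2009). Substitute goods, auctions, and equilibrium. *Journal of Economic Theory*, 144(1).

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Murota, K. (2016). Discrete convex analysis: A tool for economics and game theory. *Journal of Mechanism and Institution Design*, 1. Revised version: arXiv:2212.03598.

Sessa, P.G., Walton, N. and Kamgarpour, M. (2016). Exploring the Vickrey-Clarke-Groves mechanism for electricity markets. arXiv:1611.03044.

Shioura, A. (2012). Matroid rank functions and discrete concavity. *Japan Journal of Industrial and Applied Mathematics*, 29.

Singhal, S., Mitridati, L. and Romao, L. (2026). Truthful production uncertainty in electricity markets: A two-stage mechanism. arXiv:2604.02455.

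Topkis, D.M. (1998). *Supermodularity and Complementarity*. Princeton University Press.

Yokoo, M., Sakurai, Y. and Matsubara, S. (2004). The effect of false-name bids in combinatorial auctions: New fraud in internet auctions. *Games and Economic Behavior*, 46(1).
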